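\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\title{Stabilizing an Age-Structured Predator-Prey PDE by Joint Harvesting in Minimum Time, up to a Lag Independent of Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When prey and predators can only be removed together, and never restocked, an imbalance between them may take very long to correct. Veil, Krsti\'c, Karafyllis, Diagne, and Sawodny proposed an age-structured model of this situation and stabilized it with positive dilution in a region around the equilibrium. We ask how fast the equilibrium can be approached from an arbitrary positive state, and how close to extinction the two species must come on the way.

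We assume piecewise continuous kernels, positive intrinsic growth rates, and no upper limit on the dilution. We give a closed formula for the minimum time, over all nonnegative inputs, needed to reach a given small neighborhood of the equilibrium. Its error is bounded by a constant that depends on the neighborhood and on the shapes of the initial age profiles, but not on the sizes of the populations. A static feedback with one gain, which measures only the predation and starvation rates, globally stabilizes the full model with positive dilution and attains the minimum time up to such a constant. Up to a size-independent factor, it also keeps each species as far from extinction as any input that reaches the neighborhood. From a large predator surplus, every input that is bounded, or grows at most linearly with the predation rate, is slower by a power of the surplus. Global exponential stability in the logarithmic norm cannot be achieved with nonnegative dilution.
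\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ertility} and mortality depend on age, so populations in bioreactors and ecosystems are naturally described by transport equations in the age variable. Births and encounters between species add integral terms, which leads to integro-partial differential equations (IPDEs). The available input is often crude. Diluting a reactor, like spraying a field, removes all species at once and adds none.

For a predator and its prey, such an input poses a dilemma. An excess of predators, if left alone, consumes the prey and then starves. Harvesting the excess depletes the prey as well. A stability theorem alone does not say how long the ensuing recovery lasts, how deep the collapse is, or whether another policy would do better. This paper answers these three questions for the model of \cite{veil}.

\subsection{Related Work: Feedback and Optimal Harvesting}

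For \textbf{one species}, Karafyllis and Krsti\'c \cite{kk} split the age-structured chemostat into a scalar ordinary differential equation (ODE) and an autonomous integral delay equation (IDE), and stabilized it by output feedback.

For \textbf{several species}, the closest work is that of Veil \emph{et al.} \cite{veil}, from which we take the model, its equilibria, and its ODE--IDE form. Their positive feedback is global for the reduced ODE. For the IPDE, their Theorem~4 gives a region of attraction, under an additional assumption on the birth kernels. They regard a global result as impossible because of the IDE perturbation. Krsti\'c \emph{et al.} \cite{neural} subsequently proved practical stability of the reduced ODE, on admissible sublevel sets, when the growth rates used by the controller are inexact. Competing species, with the input acting on one of them, are treated in \cite{compete,bargo}.

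For \textbf{models without age structure}, Krsti\'c constructed strict control Lyapunov functions \cite{asym} and inverse optimal positive feedbacks \cite{inverse}. The monomial factor in our law resembles a feedback found in \cite{asym} for harvesting of the predator alone. Optimal control of predator-prey ODEs by the maximum principle goes back at least to \cite{goh}; see \cite{prakash} for minimum-time problems with a different actuator. We know of no earlier determination of the minimum time for the model of \cite{veil}, even for its reduced ODE.

\subsection{Contributions}

We replace the regional estimate of \cite[Theorem~4]{veil} by a global one whose transient is optimal. The kernels are piecewise continuous, the intrinsic growth rates are positive, and the dilution has no upper limit. The birth kernel assumption of \cite{veil} is not needed.

The main result is Theorem~\ref{thm:time}. It gives an explicit time $\Theta(x_0)$ with two properties. No nonnegative input, even one planned with full knowledge of the model and the state, comes near the equilibrium before $\Theta(x_0)-C$. Our feedback converges exponentially from $\Theta(x_0)+C$ onward. The constant $C$ depends on the initial state only through a bound on the shapes of the age profiles. Theorem~\ref{thm:floor} shows that the same feedback maximizes the lowest level of each species, up to a factor with the same dependence, among inputs that come near the equilibrium.

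Both results use Theorem~\ref{thm:global}, which gives global stability for every positive gain. The feedback needs the predation and starvation rates as measurements. Birth and mortality data enter only if the gain is to select a prescribed equilibrium. The feedback grows superlinearly, and Proposition~\ref{prop:slow} shows that this cannot be avoided: from a large predator surplus, all bounded laws and the positive law of \cite{veil} are slower by a power of the surplus.

\paragraph*{Organization}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:design} presents the feedback. Section~\ref{sec:recovery} analyzes the recovery from a collapse, and Section~\ref{sec:global} deduces global stability. Sections~\ref{sec:time} and~\ref{sec:floor} prove the two optimality theorems. Examples follow in Section~\ref{sec:examples}.

\paragraph*{Notation}
The index $i$ is $1$ for the prey and $2$ for the predator. A subscript $0$ denotes an initial value, and $\ln^+=\max\{\ln,0\}$. The letters $C,c$ denote positive constants that may change from line to line. We write $X=O(Y)$ for $|X|\le CY$, and $X\asymp Y$ for $cY\le X\le CY$.

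\section{System Model}\label{sec:model}

The densities $x_i(a,t)>0$, with $a\in[0,A]$ and $t\ge0$, obey
\begin{subequations}\label{eq:pde}
\begin{align}
\partial_t x_1+\partial_a x_1&=-\big(\mu_1(a)+u(t)+P(t)\big)x_1,\\
\partial_t x_2+\partial_a x_2&=-\big(\mu_2(a)+u(t)+S(t)\big)x_2,\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\diff a,
\end{align}
\end{subequations}
where the \emph{predation rate} $P$ and the \emph{starvation rate} $S$ are
\begin{equation}
P=\int_0^A g_1(a)x_2(a,t)\diff a,\qquad S=\Big(\int_0^A g_2(a)x_1(a,t)\diff a\Big)^{-1}.
\end{equation}
The kernels $\mu_i,k_i,g_i$ are nonnegative, bounded, and piecewise continuous, and $k_i,g_i$ have positive integrals. As in \cite{veil}, the state space $\mathcal F$ consists of the pairs of positive, continuous, piecewise $C^1$ profiles that satisfy the boundary condition. An input is \emph{admissible} if it is nonnegative and locally integrable. Solutions are understood along characteristics.

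\subsection{Steady-State Analysis}

The intrinsic growth rate $\zeta_i$ is the unique real number for which
\[
\tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i(\tau)+\zeta_i)\diff\tau}
\]
has integral one \cite{sharpe}. We assume $\zeta_1,\zeta_2>0$ throughout. Otherwise there is no positive equilibrium with nonnegative dilution.

\begin{proposition}[{Equilibria \cite[Proposition~1]{veil}}]\label{prop:eq}
A constant input $u^*>0$ admits an equilibrium $x^*\in\mathcal F$ if and only if $u^*<\min\{\zeta_1,\zeta_2\}$. This equilibrium is unique. It has the form $x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i(\tau)+\zeta_i)\diff\tau}$, with the factors $x_i^*(0)$ determined by
\[
P^*=\zeta_1-u^*,\qquad S^*=\zeta_2-u^*.
\]
\end{proposition}

We measure the distance to the equilibrium in the logarithmic norm of \cite{kk,veil}, and the distortion of the age profiles by a Lipschitz constant:
\begin{equation}
\Delta(x)=\max_{i,a}\Big|\ln\frac{x_i(a)}{x_i^*(a)}\Big|,\qquad
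\rho(x)=\max_i\operatorname*{ess\,sup}_a\Big|\frac{\diff}{\diff a}\ln\frac{x_i(a)}{x_i^*(a)}\Big|.
\end{equation}
The number $\rho(x)$ is finite on $\mathcal F$ and does not depend on $u^*$. It is unchanged when $x_1$ and $x_2$ are multiplied by arbitrary positive factors.

\subsection{System Transformation}

Let $f_i$ be the continuous solution of the IDE
\begin{equation}\label{eq:ide}
f_i(t)=\int_0^A\tilde k_i(a)f_i(t-a)\diff a\quad(t\ge0),\qquad f_i(-a)=\frac{x_{i,0}(a)}{x_i^*(a)}.
\end{equation}
Lemma~\ref{lem:ide} shows that $f_i$ has a limit $f_i^\infty>0$. Set $\psi_i=f_i/f_i^\infty-1$ and
\[
e^{v_1(t)}=S^*\int_0^A g_2(a)x_1^*(a)\big(1+\psi_1(t-a)\big)\diff a,\qquad
e^{v_2(t)}=\frac1{P^*}\int_0^A g_1(a)x_2^*(a)\big(1+\psi_2(t-a)\big)\diff a .
\]
Thus $e^{v_i(t)}$ is a weighted average of $1+\psi_i$ over $[t-A,t]$. Let $\omega$ be the larger of the oscillations of $\ln f_1$ and $\ln f_2$ on $[-A,0]$. Then $\omega\le\min\{2\Delta(x_0),A\rho(x_0)\}$.

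\begin{lemma}[Internal dynamics]\label{lem:ide}
The limit $f_i^\infty$ exists and lies in the range of $f_i$ on $[-A,0]$. There are $N,\sigma>0$, depending only on the kernels, such that for all $t\ge0$ and $a\in[0,A]$,
\begin{equation}\label{eq:decay}
|\ln(1+\psi_i(t-a))|,\ |v_i(t)|\ \le\ \min\{\omega,\,N(e^\omega-1)e^{-\sigma t}\}.
\end{equation}
Moreover, $v_i$ is Lipschitz with $|\dot v_i|\le\rho(x_0)e^{A\rho(x_0)}$.
\end{lemma}

The convergence is the classical renewal theorem \cite{feller}. We prove it by Doeblin's minorization argument, to show that no further assumption on $k_i$ is used.

\begin{proof}
Drop the index $i$. The Volterra equation \eqref{eq:ide} is uniquely solvable for bounded histories, preserves order, and is solved by constants. Hence the minimum $\underline f(t)$ of $f$ on $[t-A,t]$ is nondecreasing, and the maximum $\overline f(t)$ is nonincreasing.

The density $\tilde k$ has a positive lower bound on some interval. For large $n$, its convolution power therefore satisfies $\tilde k^{*n}\ge\theta>0$ on an interval $[a_0,a_0+2A]\subset[0,nA]$. Iterating \eqref{eq:ide}, every nonnegative solution $h$ satisfies
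\[
h(t)=\int_0^{nA}\tilde k^{*n}(a)h(t-a)\diff a\ge\theta\int_{(n-1)A-a_0}^{nA-a_0}h(\tau)\diff\tau,\qquad t\in[nA,(n+1)A].
\]
Apply this to $f-\underline f(0)$ and to $\overline f(0)-f$, and add. It follows that $\overline f-\underline f$ contracts by the factor $1-\theta A$ in each period $(n+1)A$. So $f$ converges, and $f^\infty\in[\underline f(t),\overline f(t)]$ for all $t$. Both quantities in \eqref{eq:decay} are at most $\ln(\overline f(t)/\underline f(t))$. This is bounded by $\omega$ and by $(\overline f(t)-\underline f(t))/\underline f(0)$, which proves \eqref{eq:decay}.

Now let $h$ solve the IDE with history $f'$, so that $|h|\le\rho(x_0)\overline f(0)$. The primitive of $h$ that agrees with $f$ on $[-A,0]$ solves \eqref{eq:ide}. Indeed, the two sides have equal derivatives, and they agree at $t=0$ because $x_0\in\mathcal F$. Thus $f'=h$, and $|\dot v|\le\rho(x_0)\overline f(0)/\underline f(0)$.
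\end{proof}

With $u,P,S$ deleted from \eqref{eq:pde}, the solution is $x_i^{\rm free}(a,t)=x_i^*(a)e^{\zeta_it}f_i(t-a)$. These three rates do not depend on age, so restoring them only multiplies $x_1^{\rm free}$ by $e^{-\int_0^t(u+P)}$ and $x_2^{\rm free}$ by $e^{-\int_0^t(u+S)}$. This gives the representation of \cite{kk,veil}.

\begin{proposition}[{Transformation \cite[Proposition~2]{veil}}]
The solution of \eqref{eq:pde} is
\begin{equation}\label{eq:rep}
x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big),\qquad \eta_i(0)=\ln f_i^\infty,
\end{equation}
where $p=P^*e^{\eta_2}$ and $s=S^*e^{-\eta_1}$ satisfy
\begin{equation}\label{eq:ode}
\ddt\ln p=\zeta_2-u-S,\qquad \ddt\ln s=P+u-\zeta_1,\qquad P=pe^{v_2},\quad S=se^{-v_1}.
\end{equation}
\end{proposition}

Since $f_i'$ solves the IDE, it is continuous for $t>0$. The state therefore stays in $\mathcal F$, and any estimate may be restarted at a later time.

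For $\Lambda\ge1$, a \emph{$\Lambda$-solution} is a solution of \eqref{eq:ode} with continuous functions $v_i$ such that $|v_i|\le\Lambda$. This class is invariant under time shifts. Unless stated otherwise, constants depend only on the kernels, on $u^*$, and on $\Lambda$. Compact sets are compact subsets of $(0,\infty)^2$.

\section{Control Design}\label{sec:design}

\subsection{Collapse and Recovery}

The following picture motivates the design and is not used in the proofs. Suppose that $P$ and $S$ are large and $u=0$. Then $P$ is rapidly converted into $S$, with $P+S$ nearly conserved. The predator then starves by a factor that is exponential in $P+S$. A short, strong harvest lowers $P$ and raises $S$ at fixed $PS$. The least value of $P+S$ that it can produce is
\begin{equation}\label{eq:E}
E=E(P,S)=\begin{cases}2\sqrt{PS},&P\ge S,\\ P+S,&P\le S.\end{cases}
\end{equation}
So during the \emph{collapse}, when $E$ is large, one should harvest very hard while $P>S$ and then stop.

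During the subsequent \emph{recovery}, the predator is scarce and the prey builds up a large surplus. Joint harvesting does not act directly on the ratio of the species. One should therefore let the predator overshoot and consume the surplus, and resume harvesting only when $PS$ has returned to order one.

For later use we record that $S\le E$ and $2\sqrt{PS}\le E\le P+S$.

\subsection{A Feedback with One Gain}

For a gain $\kappa>0$, we take
\begin{equation}\label{eq:law}
\boxed{\,u=\frac{\kappa P^3S}{1+e^{S-P}}\,}
\end{equation}
The factor $PS$ suppresses harvesting during the recovery, and the denominator suppresses it when $S$ is well above $P$. The remaining factor $P^2$ supplies the strength. Clearly $u>0$.

By Proposition~\ref{prop:eq}, the closed-loop equilibria correspond to the solutions $u^*$ of
\begin{equation}\label{eq:gain}
\kappa=\frac{u^*\,(1+e^{\zeta_2-\zeta_1})}{(\zeta_1-u^*)^3(\zeta_2-u^*)}.
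\end{equation}
The right side increases strictly from $0$ to $\infty$ on $(0,\min\{\zeta_1,\zeta_2\})$. Hence each gain yields exactly one equilibrium, and each equilibrium of Proposition~\ref{prop:eq} is obtained from exactly one gain. From now on $\kappa$ and $x^*$ are related by \eqref{eq:gain}.

\begin{lemma}[Finite-time bounds]\label{lem:finite}
Under \eqref{eq:law}, $\Lambda$-solutions exist for all $t\ge0$. On a given bounded time interval, those starting in a given compact set remain in a common compact set.
\end{lemma}

\begin{proof}
We have $p\le p_0e^{\zeta_2t}$ and $s\ge s_0e^{-\zeta_1t}$. Next, $\ddt\ln(ps)\le\zeta_2+P$ bounds $ps$ from above. This bounds $u\le\kappa P^2\cdot PS$. Then \eqref{eq:ode} bounds $s$ from above, and finally $p$ from below.
\end{proof}

\section{The Recovery Phase}\label{sec:recovery}

Define
\begin{equation}
y=-\ln(ps),\qquad Y=1+|y|,\qquad J=\ln\Big(1+\frac Yp\Big).
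\end{equation}
Up to a constant, $y$ is the logarithm of the prey-to-predator ratio. Its equation does not contain the input:
\begin{equation}\label{eq:y}
\dot y=\zeta_1-\zeta_2+S-P.
\end{equation}
Note also that $\Delta(x)\le1$ implies
\begin{equation}\label{eq:target}
|\ln(P/P^*)|\le1,\qquad|\ln(S/S^*)|\le1 .
\end{equation}

\begin{lemma}[Recovery time]\label{lem:rec}
Let $B\ge1$, and consider a $\Lambda$-solution with $E_0\le B$. The following hold with constants that may also depend on $B$.
\begin{enumerate}
\item[(a)] For any admissible input, if \eqref{eq:target} holds at time $T$, then $\zeta_2T\ge J_0-C$.
\item[(b)] Under \eqref{eq:law}, there is a time $T$ with $\zeta_2T\le J_0+C$ at which $(p,s)$ lies in a fixed compact set $\mathcal C(\Lambda,B)$. On $[0,T]$ we have $s\le C$ and $p\ge c\min\{p_0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis gives $s_0\le B_1:=Be^\Lambda$ and $y_0\ge-C$.

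(a) Put $Q=p_0e^{\zeta_2T}$. From $p(t)\le p_0e^{\zeta_2t}$ we get $Q\ge p(T)\ge c$ and $\int_0^TP\le CQ$. The first equation in \eqref{eq:ode} gives $\int_0^Tu\le\ln(Q/p(T))\le CQ$. The second then gives
\[
\zeta_1T+\ln(1/s_0)=\int_0^T(P+u)\diff t-\ln s(T)\le CQ .
\]
Both terms on the left are bounded below, so each is at most $CQ$. Hence also $\ln(1/p_0)=\zeta_2T-\ln Q\le CQ$. Thus $Y_0\le CQ$, that is, $e^{\zeta_2T}\ge cY_0/p_0$. Together with $e^{\zeta_2T}\ge1$, this proves (a).

(b) Put $\kappa_1=\kappa e^{4\Lambda}$ and $\kappa_2=\kappa e^{-4\Lambda}/2$. Then $u\le\kappa_1p^2e^{-y}$ always, and $u\ge\kappa_2p^2e^{-y}$ when $P\ge S$.

\emph{Step 1: the predator returns.}
Fix $\delta\in(0,1)$ with $e^\Lambda\delta+\kappa_1\delta^3B_1\le\zeta_1/2$, and suppose that $p_0<\delta$. Whenever $p\le\delta$ and $s\le B_1$, we have $\ddt\ln s\le-\zeta_1/2$. So, as long as $p\le\delta$,
\[
s\le B_1e^{-\zeta_1t/2},\qquad\int_0^t(u+S)\diff\tau\le C,\qquad p\ge cp_0e^{\zeta_2t}.
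\]
Hence $p$ reaches $\delta$ at a time $t_a$ with $\zeta_2t_a\le\ln(1/p_0)+C\le y_0+C$. At that time $s\le B_1$, and
\[
\ln(1/s)\le\ln(1/s_0)+\zeta_1t_a\le y_0+\zeta_1t_a\le CY_0 .
\]
Therefore $-C\le y(t_a)\le CY_0$ and $\zeta_2t_a+J(t_a)\le J_0+C$. Restarting at $t_a$, we may assume that $p_0\ge\delta$ and $y_0\ge-C$.

\emph{Step 2: the prey surplus is consumed.}
Let $C_1=\kappa_1+e^\Lambda/\delta$. Fix $\bar y>0$ such that
\[
C_1e^{-\bar y/2}\le\min\{1,\zeta_2/2\},\qquad \bar p:=e^{\bar y/4}\ge2e^\Lambda(\zeta_1+1).
\]
If $y_0\le\bar y$, go to Step 3. Otherwise let $t_b\le\infty$ be the first time at which $y=\bar y$, and work on $[0,t_b)$. There,
\begin{equation}\label{eq:light}
\delta\le p\le e^{y/4}\quad\Longrightarrow\quad u+S\le C_1e^{-y/2}\le\zeta_2/2 .
\end{equation}
It follows that $p(t)\ge\min\{\delta e^{\zeta_2t/2},\bar p\}$, and hence $S\le e^{\Lambda-y}/\delta\le1$. By \eqref{eq:y}, $\dot y\le\zeta_1+1$ throughout, and
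\begin{equation}\label{eq:ydown}
\dot y\le-P/2\le-1\qquad\text{for }t\ge t_*:=(2/\zeta_2)\ln(\bar p/\delta).
\end{equation}
Consequently $y(t)\le y(t')+C$ for $t'\le t$, and $\int_0^{t_b}e^{-y/2}\diff t\le C$.

Given $t<t_b$, let $t'$ be the last time in $[0,t]$ with $p\ge e^{y/4}$, or $t'=0$ if there is none. Integrating the first bound in \eqref{eq:light} over $(t',t)$ gives $p(t)\ge cp(t')e^{\zeta_2(t-t')}$. In either case,
\[
p(t)\ge c\min\{p_0e^{\zeta_2t},\,e^{y(t)/4}\}.
\]
For $t\ge\bar t:=\max\{t_*,J_0/\zeta_2\}$ we have $p_0e^{\zeta_2t}\ge Y_0$, so \eqref{eq:ydown} yields $\dot y\le-c\min\{Y_0,e^{y/4}\}$. Since $y\le CY_0$,
\[
t_b-\bar t\le C\int_0^{CY_0}\Big(\frac1{Y_0}+e^{-y/4}\Big)\diff y\le C .
\]
Thus $\zeta_2t_b\le J_0+C$.

\emph{Step 3: the overshoot is removed.}
We now have $p\ge\delta$ and $|y|\le C_2$ for some constant $C_2$. Put $c_2=\kappa_2e^{-C_2-1}$. For a large constant $p_\sharp$, the conditions $p\ge p_\sharp$ and $|y|\le C_2+1$ imply $S\le1\le P$ and $u\ge c_2p^2$, and also
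\[
\ddt\frac1p=\frac{u+S-\zeta_2}{p}\ge\frac{c_2p}2,\qquad|\dot y|\le2e^\Lambda p .
\]
On a time interval where these conditions hold, $\int p\diff t\le2/(c_2p_\sharp)$. The interval therefore has length at most $2/(c_2p_\sharp^2)$. On it, $y$ changes by at most $4e^\Lambda/(c_2p_\sharp)$, which is less than $1$ for large $p_\sharp$. Hence the solution is in the compact set $\{\delta\le p\le p_\sharp,\ |y|\le C_2+1\}$ within a bounded time.

The bounds on $p$ and $s$ were shown in Step 1. In Steps 2 and 3 they follow from $p\ge\delta$ and $y\ge-C$.
\end{proof}

\section{Global Stabilization of the Full Model}\label{sec:global}

\begin{theorem}\label{thm:global}
For every $\kappa>0$ there are $\gamma>0$ and a continuous nondecreasing function $G$ with the following property. For every $x_0\in\mathcal F$, the solution of \eqref{eq:pde}, \eqref{eq:law} exists for all $t\ge0$, has $u(t)>0$, and satisfies
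\begin{equation}\label{eq:KL}
\Delta(x(t))\le G(\Delta(x_0))\,\Delta(x_0)\,e^{-\gamma t}.
\end{equation}
In particular, $x^*$ is globally asymptotically and locally exponentially stable.
\end{theorem}

\begin{remark}
Suppose that a positive gain is computed from \eqref{eq:gain} with wrong values of $\zeta_1,\zeta_2$. All our theorems still hold for the equilibrium that this gain selects, and that equilibrium depends continuously on the gain. The errors considered in \cite{neural} thus only shift the setpoint.
\end{remark}

\begin{lemma}[Permanence]\label{lem:perm}
Under \eqref{eq:law}, the $\Lambda$-solutions starting in a given compact set remain in a common compact set for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $B_0=2(\zeta_1+\zeta_2+1)$. We first show that $E\le B_0$ is reached in a time that is bounded in terms of $\Lambda$ and the given set. Fix $\delta_0>0$ with $\delta_0+\kappa\delta_0^3e^{\delta_0}\le\zeta_1/2$. As long as $E>B_0$, the solution passes through three stages, and Lemma~\ref{lem:finite} bounds the state at the start of each.

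First, $\ddt\ln(s/p)=2u+P+S-\zeta_1-\zeta_2\ge1$. So $P\le S$ holds from a bounded time onward. Second, this implies $S\ge E/2>\zeta_2+1$ and $\ddt\ln p\le-1$. So $P\le\delta_0$ holds from a bounded time onward. Third, we then have $u\le\kappa P^3e^PSe^{-S}\le\kappa\delta_0^3e^{\delta_0}$ and $\ddt\ln s\le-\zeta_1/2$. Since $E\le2S$, this stage also has bounded length.

By Lemmas~\ref{lem:finite} and~\ref{lem:rec}(b), solutions from any compact set therefore visit $\mathcal C=\mathcal C(\Lambda,B_0)$ within a bounded time. One time unit after a visit, the state lies in a fixed compact set, so it returns to $\mathcal C$ within a fixed time. Lemma~\ref{lem:finite} bounds the solution between these visits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
First let $v\equiv0$, so that $(p,s)=(P,S)$. With $\vartheta=(1+e^{P-S})^{-1}$, the Jacobian of \eqref{eq:ode}, \eqref{eq:law} in the variables $(\ln P,\ln S)$ is
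\[
\begin{bmatrix}-u(3+\vartheta P)&-S-u(1-\vartheta S)\\ P+u(3+\vartheta P)&u(1-\vartheta S)\end{bmatrix}.
\]
Its trace is $-u(2+\vartheta(P+S))<0$ and its determinant is $PS+u(P+3S)>0$, everywhere in the plane. So the unique equilibrium is locally exponentially stable, and Bendixson's criterion excludes periodic orbits. Forward orbits are bounded by Lemma~\ref{lem:perm}. By the Poincar\'e--Bendixson theorem \cite{khalil}, every limit set contains the equilibrium, which therefore attracts all solutions. Hence this flow $\Phi_t$, written in the variable $\eta$, satisfies $|\Phi_t(\eta)|\le Ce^{-ct}|\eta|$ on each bounded set.

Now let $\Delta(x_0)\le r$ with $r\ge1$, and let constants depend on $r$. By Lemma~\ref{lem:ide}, we have a $2r$-solution with
\[
|\eta(0)|\le C\Delta(x_0),\qquad|v(t)|\le C\Delta(x_0)e^{-\sigma t}.
\]
By Lemma~\ref{lem:perm}, $\eta(t)$ stays in a fixed ball, and the orbits of $\Phi$ from this ball stay in a larger one. Choose $T_1$ such that $|\Phi_{T_1}(\eta)|\le|\eta|/2$ on the first ball. The vector field is Lipschitz in $(\eta,v)$ on bounded sets. Gronwall's inequality thus gives, for $n=0,1,\dots$ and $\tau\in[0,T_1]$,
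\[
|\eta(nT_1+\tau)-\Phi_\tau(\eta(nT_1))|\le C\Delta(x_0)e^{-\sigma nT_1}.
\]
In particular, $|\eta((n+1)T_1)|\le\frac12|\eta(nT_1)|+C\Delta(x_0)e^{-\sigma nT_1}$. Together with \eqref{eq:rep} and \eqref{eq:decay}, this yields $\Delta(x(t))\le C_r\Delta(x_0)e^{-\gamma_rt}$ for some $C_r,\gamma_r>0$.

After a time that depends only on $r$, we have $\Delta\le1$. Restarting there gives the rate $\gamma=\gamma_1$, with a larger constant $C_r$. Finally, choose $G$ continuous and nondecreasing with $G\ge C_n$ on $[n-1,n]$ for every integer $n\ge1$.
\end{proof}

\section{Minimum Settling Time}\label{sec:time}

For $\varepsilon\in(0,1]$, define
\begin{align*}
T^{\min}_\varepsilon(x_0)&=\inf\{T\ge0:\ \Delta(x(T))\le\varepsilon\text{ for some admissible input}\},\\
T^{\rm fb}_\varepsilon(x_0)&=\inf\{T\ge0:\ \Delta(x(t))\le\varepsilon\text{ for all }t\ge T\text{ under }\eqref{eq:law}\}.
\end{align*}
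A competing input only has to touch the neighborhood, whereas the feedback has to stay in it. Define also
\begin{equation}\label{eq:m}
m(t)=\int_t^\infty e^{-\zeta_1(\tau-t)-v_1(\tau)+v_1(t)}\diff\tau,\qquad\text{so that}\qquad
m_0=\int_0^\infty\frac{\int_0^Ag_2(a)x_{1,0}(a)\diff a}{\int_0^Ag_2(a)x_1^{\rm free}(a,\tau)\diff a}\diff\tau .
\end{equation}
The number $m_0$ is the effective duration of a famine when the prey regrows freely. It depends only on the shape of $x_{1,0}$, and equals $1/\zeta_1$ for the equilibrium shape. With $E$ from \eqref{eq:E}, let
\begin{equation}\label{eq:Theta}
\boxed{\,\Theta=\frac1{\zeta_2}\Big[mE+\ln\Big(1+\frac{1+S+|\ln(PS)|}{P}\Big)\Big]\,}
\end{equation}
and write $\Theta(x_0)$ for its initial value.

\begin{theorem}\label{thm:time}
Let $\kappa>0$ and $\bar\rho\ge0$, and let $\gamma$ be as in Theorem~\ref{thm:global}. There is a constant $C$, depending only on the kernels, $\kappa$, and $\bar\rho$, such that
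\begin{equation}\label{eq:main}
\Theta(x_0)-C\ \le\ T^{\min}_\varepsilon(x_0)\ \le\ T^{\rm fb}_\varepsilon(x_0)\ \le\ \Theta(x_0)+C+\frac1\gamma\ln\frac1\varepsilon
\end{equation}
for all $\varepsilon\in(0,1]$ and all $x_0\in\mathcal F$ with $\rho(x_0)\le\bar\rho$.
\end{theorem}

For any fixed $(\xi_1,\xi_2)\in\mathcal F$, one constant thus serves all states $(b_1\xi_1,b_2\xi_2)$ with $b_1,b_2>0$. Note that $\Theta$ does not involve $u^*$. The choice of equilibrium affects only the constant.

\subsection{The Collapse Phase}

Take $\Lambda=1+A\bar\rho+\bar\rho e^{A\bar\rho}$. By Lemma~\ref{lem:ide}, $|v_i|,|\dot v_i|\le\Lambda$. Put $\alpha_i=\zeta_i+\dot v_i$ and $L=1+\Lambda+\max\{\zeta_1,\zeta_2\}$. Then $|\alpha_i|\le L-1$, $\int_0^t\alpha_i=\zeta_it+O(1)$, and almost everywhere
\begin{equation}\label{eq:PS}
\dot P=(\alpha_2-u-S)P,\qquad\dot S=(P+u-\alpha_1)S,\qquad\dot m=\alpha_1m-1 .
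\end{equation}
Also $m_-\le m\le m_+$, where $m_\pm=e^{\pm2\Lambda}/\zeta_1$. Fix a constant $B$ such that
\begin{equation}\label{eq:B}
B\ge4L,\qquad B>e\,(P^*+S^*),\qquad m_-B\ge1+\frac{\zeta_2}{\zeta_1},\qquad\frac{m_-b}2\ge1+\ln b\ \text{ for all }b\ge B .
\end{equation}
By the second condition, \eqref{eq:target} implies $E<B$. Define
\begin{equation}
R=\sqrt{PS},\qquad\hat P=\min\{P,R\},\qquad W=mE-\ln\hat P .
\end{equation}
The function $W$ is modeled on Volterra's first integral, evaluated after the best instantaneous harvest. It will serve as an approximate value function. Since $\hat P\le E$, the last condition in \eqref{eq:B} gives
\begin{equation}\label{eq:Wsize}
W\ge1\quad\text{and}\quad W\asymp E+\ln^+(1/\hat P)\qquad\text{when }E\ge B .
\end{equation}

\begin{lemma}\label{lem:Theta}
If $E\le B$, then $\zeta_2\Theta=J+O(1)$. If $E\ge B$, then $\zeta_2\Theta=W+\ln W+O(1)$.
\end{lemma}

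\begin{proof}
Let $Z=1+(1+S+|\ln(PS)|)/P$. If $E\le B$, then $mE$ and $S$ are bounded. Also $P\asymp p$ and $\ln(PS)=-y+O(1)$. So $Z\asymp1+Y/p$, which is the first claim.

For $E\ge B$ we must show that $Z\asymp W/\hat P$. If $P>S$, then $\hat P=R=E/2\ge1$ and $1\le PS\le P^2$, so both sides are comparable to $1$. If $P\le S$, then $\hat P=P$ and $S\ge E/2\ge1$. Moreover,
\[
\ln^+(1/P)-\ln S\le|\ln(PS)|\le\ln^+(1/P)+2\ln S .
\]
Hence $PZ\asymp S+\ln^+(1/P)\asymp W$ by \eqref{eq:Wsize}.
\end{proof}

The next lemma attaches to every input a nonnegative loss $D$, and shows that the loss of the feedback is bounded however severe the collapse is.

\begin{lemma}[Collapse]\label{lem:col}
Let the input be admissible and let $E\ge B$ on $[0,t_1]$. Let $t_0$ be the first time in $[0,t_1]$ at which $P\le S$, or $t_0=t_1$ if there is none. Then $t_0\le2$ and $\int_0^{t_0}R\diff t\le4$. There is a nondecreasing function $D$ with $D(0)=0$ such that, for $t\in[0,t_1]$,
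\begin{gather}
W(t)=W_0-\zeta_2t+D(t)+O(1),\label{eq:colW}\\
-C\le\ln\frac{E(t)}{E_0}+\zeta_1t\le\frac{\zeta_1}{\zeta_2}D(t)+C,\label{eq:colE}\\
t\le CW(t).\label{eq:colt}
\end{gather}
Under the feedback \eqref{eq:law}, $D(t_1)\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: integral bounds.}
Since $P+S\ge E\ge4L$, \eqref{eq:PS} gives
\begin{equation}\label{eq:ratio}
\ddt\ln\frac SP=2u+P+S-\alpha_1-\alpha_2\ge2u+\frac{P+S}2\ge1 .
\end{equation}
So $P>S$ on $[0,t_0)$ and $P<S$ on $(t_0,t_1]$. On the first interval, $z=\sqrt{S/P}=R/P$ lies in $(0,1)$ and satisfies $\dot z\ge uR/P+R/4$. On the second, $-\ddt(P/S)\ge P/2$. Therefore
\begin{equation}\label{eq:int}
\int_0^{t_0}\Big(\frac{uR}P+\frac R4\Big)\diff t\le1,\qquad\int_{t_0}^{t_1}P\diff t\le2,\qquad\int_0^{t_1}\hat P\diff t\le6 .
\end{equation}
Since $R=E/2\ge2$ on $[0,t_0)$, we get $t_0\le2$. For $t>t_0$, \eqref{eq:ratio} gives $t-t_0\le\ln(S/P)\le E+\ln^+(1/\hat P)$. With \eqref{eq:Wsize}, this proves \eqref{eq:colt}.

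\emph{Step 2: the loss.}
On $[0,t_0)$ we have $W=2mR-\ln R$ and $\ddt\ln R=(P-S+\alpha_2-\alpha_1)/2$. Since $\hat P=R\ge1$ there,
\begin{equation}\label{eq:diff}
\dot W=-\alpha_2+I+O(\hat P),\qquad\ddt\ln E=-\alpha_1+H+O(\hat P),
\end{equation}
with
\[
I=\tfrac12(mE-1)(P-S),\qquad H=\tfrac12(P-S).
\]
On $(t_0,t_1]$ we have $W=m(P+S)-\ln P$, and \eqref{eq:PS} gives
\begin{align*}
\dot E&=-\alpha_1E+(\alpha_1+\alpha_2)P+u(S-P),\\
\dot W&=-\alpha_2+u\big(1+m(S-P)\big)+\big((\alpha_1+\alpha_2)m-1\big)P .
\end{align*}
So \eqref{eq:diff} holds there as well, with
\[
I=u\big(1+m(S-P)\big),\qquad H=u(S-P)/E .
\]
On both intervals, \eqref{eq:B} yields $0\le H\le I/(mE-1)\le(\zeta_1/\zeta_2)I$. Set $D(t)=\int_0^tI$. Integrating \eqref{eq:diff} and using \eqref{eq:int} proves \eqref{eq:colW} and \eqref{eq:colE}.

\emph{Step 3: the loss of the feedback.}
On $[0,t_0)$, \eqref{eq:law} gives $u\ge\kappa R^2P^2/2\ge\kappa P^2/2$. Hence
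\[
I\le m_+RP\le\frac{2m_+}\kappa\,\frac{uR}P,
\]
and $D(t_0)\le2m_+/\kappa$ by \eqref{eq:int}.

On $(t_0,t_1]$ put $w=S-P>0$, so that $u\le\kappa P^3Se^{-w}$. Here $S\ge2L$, so $P$ decreases. The times at which $P\ge L$ therefore form an interval, possibly empty. On it, $2PS\ge PE\ge LE$, and so
\[
\dot w=2PS+uE-\alpha_1S-\alpha_2P\ge(1+u)E .
\]
Since $u\le\kappa E^4e^{-w}$, it follows that
\[
u=u^{1/4}u^{3/4}\le\kappa^{1/4}Ee^{-w/4}(1+u)\le\kappa^{1/4}e^{-w/4}\dot w .
\]
This interval thus contributes at most $\kappa^{1/4}\int_0^\infty(1+m_+w)e^{-w/4}\diff w$ to $D$. At the remaining times $P<L$, and
\[
I\le\kappa L^2e^L\,S(1+m_+S)e^{-S}\,P\le CP .
\]
By \eqref{eq:int}, their contribution is bounded too.
\end{proof}

\subsection{Joining the Two Phases}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The middle inequality holds because the closed-loop input is admissible.

\emph{Lower bound.}
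Let an admissible input give $\Delta(x(T))\le1$. If $E_0\le B$, Lemmas~\ref{lem:rec}(a) and~\ref{lem:Theta} give $T\ge\Theta(x_0)-C$. Otherwise, since $E(T)<B$, there is a first time $t_1<T$ with $E(t_1)=B$. Write $W_1=W(t_1)$. Both parts of Lemma~\ref{lem:Theta} apply at $t_1$, so
\begin{equation}\label{eq:match}
J(t_1)=W_1+\ln W_1+O(1).
\end{equation}
By \eqref{eq:colW}, \eqref{eq:colt}, and $W_1\ge1$,
\[
W_0\le W_1+\zeta_2t_1+C\le CW_1 .
\]
Now apply Lemma~\ref{lem:rec}(a) from time $t_1$, and use both of these inequalities:
\[
\zeta_2T\ge\zeta_2t_1+W_1+\ln W_1-C\ge W_0+\ln W_0-C\ge\zeta_2\Theta(x_0)-C .
\]

\emph{Upper bound.}
We claim that the closed loop visits $\mathcal C(\Lambda,B)$ at a time $T\le\Theta(x_0)+C$. For $E_0\le B$, this follows from Lemmas~\ref{lem:rec}(b) and~\ref{lem:Theta}. Let $E_0>B$. As long as $E\ge B$, Lemma~\ref{lem:col} gives
\[
1\le W(t)\le W_0-\zeta_2t+C .
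\]
So $E$ reaches $B$ at a finite first time $t_1$. There $\zeta_2t_1+W_1\le W_0+C$, and hence $\ln W_1\le\ln W_0+C$. By Lemma~\ref{lem:rec}(b) and \eqref{eq:match}, the visit occurs at a time $T$ with
\[
\zeta_2T\le\zeta_2t_1+W_1+\ln W_1+C\le W_0+\ln W_0+C\le\zeta_2\Theta(x_0)+C .
\]
This proves the claim. By \eqref{eq:rep} and \eqref{eq:decay}, $\Delta(x(T))\le C$. Theorem~\ref{thm:global} then gives $\Delta(x(t))\le Ce^{-\gamma(t-T)}$ for $t\ge T$, and \eqref{eq:main} follows.
\end{proof}

\section{Distance from Extinction}\label{sec:floor}

One might expect speed to be paid for by a deeper collapse. Up to a constant factor, it is not. Define
\begin{equation}
\ell_1=\frac1{1+E_0},\qquad\ell_2=\min\{P_0,1+E_0\}\,(1+E_0)^{\zeta_2/\zeta_1}e^{-m_0E_0}.
\end{equation}

\begin{theorem}\label{thm:floor}
Let $\kappa>0$ and $\bar\rho\ge0$. There are $c,C>0$, depending only on the kernels, $\kappa$, and $\bar\rho$, such that the following hold for all $x_0\in\mathcal F$ with $\rho(x_0)\le\bar\rho$.
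\begin{enumerate}
\item Under \eqref{eq:law}, $x_i(a,t)\ge c\,\ell_i\,x_i^*(a)$ for all $a\in[0,A]$ and $t\ge0$.
\item If an admissible input achieves $\Delta(x(T))\le1$, then for each $i$ there is a time $t\in[0,T]$ at which $x_i(a,t)\le C\ell_i\,x_i^*(a)$ for all $a\in[0,A]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:rep} and \eqref{eq:decay}, $x_1/x_1^*\asymp1/S$ and $x_2/x_2^*\asymp P$, uniformly in $a$ and $t$. It therefore suffices to compare $1/S$ with $\ell_1$ and $P$ with $\ell_2$.

If $E_0\le B$, then $\ell_1\asymp1$ and $\ell_2\asymp\min\{P_0,1\}$. Statement 1 follows from Lemmas~\ref{lem:rec}(b) and~\ref{lem:perm}. Statement 2 holds with $t=0$ or $t=T$.

Let $E_0>B$. Then $\min\{P_0,1+E_0\}\asymp\hat P_0$, so
\[
\ell_1\asymp1/E_0,\qquad\ln\ell_2=-W_0+\frac{\zeta_2}{\zeta_1}\ln E_0+O(1),\qquad\ell_2\le C .
\]
Let $t_1$ be the first time with $E=B$, which is finite in both settings by the proof of Theorem~\ref{thm:time}. Let $t_0$ be as in Lemma~\ref{lem:col}.

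Under the feedback, $D\le C$. On $[0,t_1]$, \eqref{eq:colE} gives $S\le E\le CE_0$. On the same interval, \eqref{eq:colW} and \eqref{eq:colE} give
\[
\ln P\ge\ln\hat P=mE-W\ge-W_0+\frac{\zeta_2}{\zeta_1}\ln E_0+\Big(m_-E-\frac{\zeta_2}{\zeta_1}\ln E\Big)-C\ge\ln\ell_2-C .
\]
After $t_1$, Lemmas~\ref{lem:rec}(b) and~\ref{lem:perm} give $S\le C$ and $P\ge c\min\{P(t_1),1\}\ge c\ell_2$. This proves statement 1.

For an arbitrary input, \eqref{eq:colE} gives $\zeta_2t_1-D(t_1)\le(\zeta_2/\zeta_1)\ln E_0+C$. Hence, by \eqref{eq:colW},
\[
\ln\hat P(t_1)=m(t_1)B-W(t_1)\le\ln\ell_2+C .
\]
Also $E(t_0)\ge cE_0$, by \eqref{eq:colE} and $t_0\le2$. If $P(t_1)\le S(t_1)$, then $P(t_1)\le C\ell_2$ and $S(t_0)\ge E(t_0)/2\ge c/\ell_1$, as required. Otherwise $t_0=t_1$, $E(t_0)=B$, and $\hat P(t_1)=B/2$. Then $\ell_1,\ell_2\ge c$, and statement 2 holds with $t=T$.
\end{proof}

\section{Examples and Comparison}\label{sec:examples}

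The examples are analytical, and no simulations are reported. All initial states in this section have the equilibrium age shapes, so $\rho=0$, $v\equiv0$, and $m=1/\zeta_1$.

\subsection{Settling Times}

Evaluating \eqref{eq:Theta} gives the following values of both $T_1^{\min}$ and $T_1^{\rm fb}$, up to $O(1)$ as $r\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Initial imbalance&$x_0$&Settling time\\
\hline
Surplus of both species&$(e^rx_1^*,\,e^rx_2^*)$&bounded\\
Prey surplus&$(e^rx_1^*,\,x_2^*)$&$(\ln r)/\zeta_2$\\
Predator deficit&$(x_1^*,\,e^{-r}x_2^*)$&$(r+\ln r)/\zeta_2$\\
Predator surplus&$(x_1^*,\,e^rx_2^*)$&$2\sqrt{P^*S^*}\,e^{r/2}/(\zeta_1\zeta_2)$\\
Prey deficit and predator surplus&$(e^{-r}x_1^*,\,e^rx_2^*)$&$E(P^*,S^*)\,e^r/(\zeta_1\zeta_2)$\\
\hline
\end{tabular}
\end{center}
All five states have $\Delta(x_0)=r$. The last row shows which global property is really excluded by the sign constraint on the input.

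\begin{corollary}
Suppose that some choice of admissible inputs achieves $\Delta(x(t))\le\Gamma(\Delta(x_0))e^{-\nu t}$ for all $x_0\in\mathcal F$ and $t\ge0$, with a positive function $\Gamma$ and $\nu>0$. Then $\Gamma(r)\ge\exp(ce^r)$ for large $r$, with $c>0$ depending also on $\nu$. In particular, global exponential stability with respect to $\Delta$ cannot be achieved.
\end{corollary}

\begin{proof}
For the last row of the table, $ce^r-C\le T_1^{\min}\le\nu^{-1}\ln^+\Gamma(r)$.
\end{proof}

\subsection{Inputs of at Most Linear Growth}

\begin{proposition}\label{prop:slow}
Let $U,K\ge0$ and $x_0=(x_1^*,e^rx_2^*)$. There is $c>0$, depending also on $U$ and $K$, such that the following holds for all large $r$. If an admissible input satisfies $u\le U+KP$ along the solution and achieves $\Delta(x(T))\le1$, then
\[
T\ge c\exp\Big(\frac{1+K}{1+2K}\,r\Big).
\]
\end{proposition}

\begin{proof}
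For large $r$, $P_0>S_0$ and $E_0>B$. Let $t_1<T$ be the first time with $E=B$, and take $t_0\le2$ from Lemma~\ref{lem:col}. By \eqref{eq:colE}, $E(t_0)\ge cE_0>B$ for large $r$. So $t_0<t_1$ and $P(t_0)=S(t_0)$. By \eqref{eq:PS},
\[
\ddt\ln\big(P^{1+K}S^K\big)=KP-u+(1+K)(\zeta_2-S)-K\zeta_1\ge-U-K\zeta_1-(1+K)S .
\]
Since $\int_0^{t_0}S\le\int_0^{t_0}R\le4$, we obtain $P(t_0)^{1+2K}\ge ce^{(1+K)r}$. Theorem~\ref{thm:time}, applied from time $t_0$, gives $T\ge2P(t_0)/(\zeta_1\zeta_2)-C$.
\end{proof}

The exponent always exceeds the optimal value $1/2$, and it equals $1$ for bounded inputs. On these solutions, the positive feedback of \cite[Theorems~3 and~4]{veil} reads
\[
u=u^*+\epsilon(P-P^*)+\frac{\beta\varphi}{\sqrt{d^2+\min\{0,\varphi\}^2}},\qquad\varphi=S^*-S+(1+\epsilon)(P-P^*),
\]
where $\epsilon,\beta,d$ stand for the parameters $\varepsilon,\beta,\delta$ of that paper. It satisfies the hypothesis with $U=u^*+\beta S^*/d$ and $K=\epsilon+\beta(1+\epsilon)/d$.

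The example in \cite{veil} uses $\zeta_1=\zeta_2=1.17$, $u^*=0.15$, $\epsilon=0.01$, $\beta=0.13$, and $d=0.2$. Then $K=0.6665$, and that law needs a time of at least $ce^{0.71r}$. The feedback \eqref{eq:law}, with $\kappa\approx0.277$, settles in time $c_*e^{r/2}+O(1)$, where $c_*\approx1.49$.

\section{Conclusion}

The age-structured predator-prey model can be stabilized globally by positive dilution, and the cost of the sign constraint is the explicit time $\Theta$. For age profiles of bounded distortion and a fixed accuracy, the feedback \eqref{eq:law} attains this time up to an additive constant. It attains the best lowest level of each species up to a constant factor.

The constants have not been optimized, and they depend on the distortion bound $\bar\rho$. The feedback also requires the two rates $P$ and $S$ and an actuator without an upper limit. We leave open the sharp settling time under a prescribed bound on the dilution, and whether some explicit feedback has a lag that is independent of the age profiles.

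\end{document}
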